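# Uniform Estimation of the Characteristic Function in the Presence of a Singular Component

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lebedeva and Ushakov (2007) estimated the characteristic function consistently, in the supremum norm over the real line, for distributions with no singular component, and left the singular case open. We show that for every distribution on the line the error of their estimator, with a Gaussian kernel, converges almost surely to $\rho=\limsup_{|t|\to\infty}|f_c(t)|$, where $f_c$ is the Fourier transform of the continuous part. On any class closed under small independent noise in the continuous part, no estimator has a worst-case limiting error below the supremum of $\rho$. In particular, no estimator is uniformly consistent for all distributions. The matching upper and lower bounds are proved in $\mathbb R^d$. We also give a necessary and sufficient condition for consistent estimation in a location family on the line. For the Bernoulli convolution with parameter $\lambda$, the condition fails exactly when $1/\lambda$ is a Pisot number other than 2.

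*Key words:* Characteristic function, uniform consistency, singular distribution, Rajchman measure, Bernoulli convolution

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations with common distribution $\mu$ and characteristic function $f$. An estimator is a sequence of complex Borel functions $g_n(t)=g_n(t;X_1,\ldots,X_n)$. Its error is $\|g_n-f\|=\sup_t|g_n(t)-f(t)|$. We call it *consistent* if the error tends to zero in probability, and *strongly consistent* if it does so almost surely.

On the line, the empirical characteristic function is strongly consistent in this sense for discrete $\mu$ (Feuerverger and Mureika, 1977). For general $\mu$, its convergence is guaranteed only on intervals of length $e^{o(n)}$ (Csörgő and Totik, 1983). Lebedeva and Ushakov (2007, Theorem 2) smoothed the observations that occur once and left the repeated ones unchanged. The realizations of their estimator are characteristic functions, and it is strongly consistent for every mixture of a discrete and an absolutely continuous distribution. They suggested that a consistent estimator might not exist once a singular component is allowed.

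Related results are known for other losses. No estimator of $\mu$ is consistent in total variation for all distributions (Devroye and Györfi, 1990), but one exists if the continuous part is dominated by a known $\sigma$-finite measure (Barron, Györfi and van der Meulen, 1992). For the mean of a random binary sequence in the supremum norm, Cohen, Kontorovich and Weiss (2025) found the largest estimable class of product measures under symmetry and decay conditions. In the same setting, Devale, Devulapalli and Hanneke (2025) showed that separability of the set of means is sufficient but not necessary.

Here we settle the question of Lebedeva and Ushakov and determine how large the error must be. On the line, let $f_c$ be the Fourier transform of the continuous part of $\mu$, not normalized, and put
$$\rho(\mu)=\limsup_{|t|\to\infty}|f_c(t)|.$$

Theorem 1 shows that the error of their estimator, with a Gaussian kernel, tends almost surely to $\rho(\mu)$, whatever $\mu$ is. Thus it is consistent exactly when $f_c$ vanishes at infinity, that is, when the continuous part is a Rajchman measure. For continuous $\mu$, the sufficiency of this condition is implicit in the proof of their Theorem 1. We prove the upper bound in $\mathbb R^d$, where the estimator has to find all the affine subspaces that carry mass.

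Theorem 2 shows, in every dimension, that no estimator can guarantee an error below $\rho(\mu)$, even if the true distribution is known to be an arbitrarily small perturbation of a given $\mu$. Consequently $\{\mu:\rho(\mu)=0\}$ is the largest class closed under such perturbations on which consistency is possible. On the class of all distributions, no estimator has a smaller worst-case limiting error than the zero function.

Theorems 3 and 4 treat a distribution on the line that is known up to a shift. The first gives a criterion for consistent estimation. The second evaluates it for random series with independent discrete terms whose atoms have masses bounded below. For the Cantor distribution, knowing everything except the shift does not reduce the worst-case limiting error at all.

## 2. Arbitrary distributions

Let $\mu$ be any distribution on $\mathbb R^d$. A *flat* is a nonempty affine subspace, possibly a point or the whole space. For a flat $A$, let $\Pi_A$ be the orthogonal projection onto the linear space $A-A$. The following standard decomposition replaces the splitting into atoms and a continuous part.

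**Lemma 1.** *There is a unique representation $\mu=\sum_{A\in\mathcal A}\mu_A$ in which $\mathcal A$ is a finite or countable set of flats, and each $\mu_A$ is a nonzero measure concentrated on $A$ that gives no mass to any proper subflat of $A$.*

**Proof.** Put $\sigma_0=\mu$, and suppose that $\sigma_j$ gives no mass to flats of dimension below $j$. Distinct $j$-dimensional flats meet in a $\sigma_j$-null set, so at most countably many have positive mass. Take the restrictions of $\sigma_j$ to these flats as the measures $\mu_A$, and subtract them to obtain $\sigma_{j+1}$. Then $\sigma_{d+1}=0$.

In any such representation, the restriction of $\mu$ to a flat $A$ equals $\sum_{B\subset A}\mu_B$. Uniqueness follows by induction on dimension. ■

Let $f_A(t)=\int e^{i\langle t,x\rangle}\mu_A(dx)$, and define
$$\rho(\mu)=\lim_{R\to\infty}\ \sup_{t\in\mathbb R^d}\ \sum_{A:\ |\Pi_At|\ge R}|f_A(t)|. \tag{1}$$
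For $d=1$ this is the quantity from the Introduction. Since the masses of the $\mu_A$ are summable, $\rho(\mu)=0$ if and only if each $f_A(t)$ tends to zero as $|\Pi_At|\to\infty$. For atoms this condition is empty.

For $k\le n$, consider the flats spanned by at least one and at most $d$ of the observations $X_j$, $j\le n$, $j\ne k$. Let $A(k,n)$ be the intersection of those that contain $X_k$, or $\mathbb R^d$ if none does. Take the characteristic function $\varphi$ of an absolutely continuous distribution on $\mathbb R^d$, and positive numbers $h_n$ with
$$h_n\to0,\qquad n^{-1}\log h_n\to0. \tag{2}$$
Define
$$\hat f_n(t)=\frac1n\sum_{k=1}^n e^{i\langle t,X_k\rangle}\,\varphi\big(h_n\Pi_{A(k,n)}t\big). \tag{3}$$
Every realization of (3) is a characteristic function. For $d=1$, the flat $A(k,n)$ is $\{X_k\}$ if this value is repeated and $\mathbb R$ otherwise, so (3) is the estimator of Lebedeva and Ushakov.

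Put $\kappa=\|1-\varphi\|$. Then $\kappa\le2$, and $\kappa=1$ for the Gaussian kernel $\varphi(t)=e^{-|t|^2/2}$.

**Theorem 1.** *Under (2), for every distribution $\mu$ on $\mathbb R^d$,*
$$\limsup_{n\to\infty}\|\hat f_n-f\|\le\kappa\rho(\mu)\quad\text{a.s.}$$
*If $d=1$, then also $\liminf_n\|\hat f_n-f\|\ge\rho(\mu)$ a.s. Hence on the line $\hat f_n$ is strongly consistent if and only if $\rho(\mu)=0$, and for the Gaussian kernel its error converges to $\rho(\mu)$ a.s.*

**Proof.** We may assume that the observations come from independent pairs $(A_k,X_k)$ with $P(A_k=A,\,X_k\in\cdot)=\mu_A$. Call $A_k$ the label of $X_k$.

*Recovery of the labels.* Fix $k$ and a finite nonempty set $J$ of indices with $k\notin J$. Let $B$ be the flat spanned by $X_j$, $j\in J$. If $A\not\subset B$, then $\mu_A(B)=0$. Conditioning on these $X_j$, we see that almost surely, for all $k$ and $J$,
$$X_k\in B\quad\text{implies}\quad A_k\subset B. \tag{4}$$
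Thus $A_k\subset A(k,n)$, with equality if $A_k=\mathbb R^d$.

It also follows from (4) that any $\dim A+1$ observations with label $A$ are affinely independent, and so span $A$. Therefore, once a label $A$ has occurred $d+1$ times, $A(k,n)=A$ for every $k\le n$ with this label. Almost surely this happens eventually for each $A\in\mathcal A$.

*The random error.* Fix $A\in\mathcal A$ and put
$$D_n(t)=\frac1n\sum_{k=1}^n I(A_k=A)e^{i\langle t,X_k\rangle}-f_A(t).$$
Let $D_n^M$ be the corresponding centred average with the indicator $I(A_k=A,\,|X_k|\le M)$. By the strong law, $\limsup_n\|D_n-D_n^M\|\le2P(|X_1|>M)$ a.s.

The function $D_n^M$ is $2M$-Lipschitz, and Hoeffding's inequality gives $P(|D_n^M(t)|>\delta)\le4e^{-n\delta^2/4}$. By (2), the ball $|t|\le h_n^{-2}$ has a $\delta/M$-net of $e^{o(n)}$ points. By the Borel–Cantelli lemma, almost surely $|D_n^M|\le3\delta$ on this ball for all large $n$. Letting $\delta\to0$ and $M\to\infty$, we obtain $\sup_{|t|\le h_n^{-2}}|D_n(t)|\to0$ a.s.

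Since $\langle t-\Pi_At,x\rangle$ is constant for $x\in A$, we have $|D_n(t)|=|D_n(\Pi_At)|$. The Riemann–Lebesgue lemma now gives
$$\sup_t|\varphi(h_n\Pi_At)D_n(t)|\le\sup_{|t|\le h_n^{-2}}|D_n(t)|+2\sup_{|s|>1/h_n}|\varphi(s)|\to0\quad\text{a.s.} \tag{5}$$

Put $\bar f_n(t)=\sum_A\varphi(h_n\Pi_At)f_A(t)$, and let $\mathcal A_0\subset\mathcal A$ be finite. For labels in $\mathcal A_0$, use the first step and (5). Bound the other terms of $\hat f_n$ and $\bar f_n$ by their total masses. This gives
$$\limsup_n\|\hat f_n-\bar f_n\|\le2P(A_1\notin\mathcal A_0)\quad\text{a.s.}$$
Hence $\|\hat f_n-\bar f_n\|\to0$ a.s.

*The bias.* For every $R$,
$$\|\bar f_n-f\|\le\sup_{|s|\le h_nR}|1-\varphi(s)|+\kappa\sup_t\sum_{A:\ |\Pi_At|\ge R}|f_A(t)|.$$
Let $n\to\infty$ and then $R\to\infty$ to obtain the upper bound.

If $d=1$, then $\bar f_n(t)-f(t)=(\varphi(h_nt)-1)f_c(t)$. Letting $|t|\to\infty$ shows that $\|\bar f_n-f\|\ge\rho(\mu)$ for each $n$. ■

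In several dimensions, singular distributions arise from directional data, censored coordinates and ties between coordinates. The next corollary covers many such models.

**Corollary 1.** *Let $\mu$ be a countable mixture of laws of vectors $\Phi(U)$, where $U$ has a density on an open set $O\subset\mathbb R^m$ and $\Phi:O\to\mathbb R^d$ is real analytic. Here $m$, $O$, $\Phi$ and the density may vary between components and need not be known. Then, under (2), the estimator (3) is strongly consistent.*

**Proof.** Splitting the components further, assume that each $O$ is connected. Consider one component, and let $A$ be the affine hull of $\Phi(O)$. The zero set of a nonzero analytic function is null, so the law of $\Phi(U)$ gives no mass to proper subflats of $A$.

Let $r_j\to\infty$, and let $v_j\to v$ be unit vectors in $A-A$. The function $\langle v,\Phi\rangle$ is not constant, so its gradient vanishes only on a relatively closed null set $Z\subset O$. If $w$ is smooth with compact support in $O\setminus Z$, the gradients of $\langle v_j,\Phi\rangle$ are bounded away from zero on that support for large $j$. Integration by parts gives
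$$\int e^{ir_j\langle v_j,\Phi(u)\rangle}w(u)\,du=O(1/r_j).$$
Such functions $w$ are dense in $L^1(O)$. By compactness of the unit sphere, the characteristic function of $\Phi(U)$ therefore tends to zero as $|\Pi_At|\to\infty$.

Each $\mu_A$ is a countable sum of components with affine hull $A$. Hence $\rho(\mu)=0$, and Theorem 1 applies. ■

## 3. Optimality

No positive lower bound can hold at a single distribution, since the estimator may simply be equal to its characteristic function. We therefore allow small noise. An *$\varepsilon$-perturbation* of $\mu$ is a distribution
$$\sum_{A\in\mathcal A}\mu_A*\nu_A,$$
where each $\nu_A$ is a probability measure on $\{y\in A-A:|y|\le\varepsilon\}$. On the line, the atoms stay in place and the continuous part is observed with an independent error of size at most $\varepsilon$. The displayed sum is the decomposition of Lemma 1 for the new distribution, so a perturbation cannot increase $\rho$.

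**Theorem 2.** *For every distribution $\mu$ on $\mathbb R^d$ and every $\varepsilon>0$, there are $\varepsilon$-perturbations $\mu^\omega$, $\omega\in\{-1,1\}^{\mathbb N}$, with characteristic functions $f^\omega$ and the following property. For every estimator $g_n$ and almost every $\omega$ with respect to fair coin tossing,*
$$P_{\mu^\omega}\big(\|g_n-f^\omega\|\ge\rho(\mu)\ \text{for all }n\big)=1.$$

The proof uses the classical interpolation of phases along a lacunary sequence; see Graham and Hare (2013). Its last step is a random-sign argument of the kind used by Cohen, Kontorovich and Weiss (2025, Theorem 1).

**Proof.** Assume that $\rho=\rho(\mu)>0$. By (1), there are $t_k$ and $R_k\to\infty$ such that
$$\sum_{A:\ |\Pi_At_k|\ge R_k}|f_A(t_k)|\to\rho.$$
Passing to a diagonal subsequence, assume that for each $A$ the sequence $|\Pi_At_k|$ either is bounded or tends to infinity. Let $\mathcal S$ be the set of flats of the second kind, and put
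$$s_k=\sum_{A\in\mathcal S}|f_A(t_k)|,\qquad r_k=\sum_{A\notin\mathcal S}f_A(t_k).$$
Dominated convergence gives $\liminf s_k\ge\rho$. After passing to a further subsequence, each $A\in\mathcal S$ has an index $k_A$ such that
$$|\Pi_At_k|\ge4\pi/\varepsilon,\qquad|\Pi_At_{k+1}|\ge2^k|\Pi_At_k|\qquad(k\ge k_A). \tag{6}$$

For $A\in\mathcal S$ and $z\in\{-1,1\}^{\mathbb N}$, define
$$y_A(z)=\sum_{k\ge k_A}c_k\frac{\Pi_At_k}{|\Pi_At_k|^2}.$$
The coefficients $c_k=c_k(A,z_1,\ldots,z_k)\in[0,2\pi)$ are chosen successively so that the partial sum $y$ through index $k$ satisfies
$$f_A(t_k)e^{i\langle t_k,y\rangle}=z_k|f_A(t_k)|.$$
This is possible because the $k$th term adds exactly $c_k$ to $\langle t_k,y\rangle$. By (6), $|y_A(z)|\le\varepsilon$, and the terms after the $k$th change $\langle t_k,y\rangle$ by at most $4\pi2^{-k}$. For $A\notin\mathcal S$, put $y_A=0$.

Let $p_k=1/\log(k+7)$. Then $p_k<1/2$, $p_k\to0$, and $\sum_kp_k^n=\infty$ for every $n$. Given $\omega$, let $Z=(Z_k)$ be independent signs with $P(Z_k\ne\omega_k)=p_k$. Define $\mu^\omega$ by taking for $\nu_A$ the law of $y_A(Z)$. Since $EZ_k=(1-2p_k)\omega_k$, dominated convergence over $A$ gives, uniformly in $\omega$,
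$$f^\omega(t_k)=r_k+\omega_ks_k+o(1),\qquad k\to\infty. \tag{7}$$

Now let the $\omega_k$ be independent fair signs, and fix $n$. A sample from $\mu^\omega$ can be written as $X_j+y_{A_j}(Z^{(j)})$, $j\le n$. Here the $Z^{(j)}$ are conditionally independent copies of $Z$ given $\omega$. The labelled observations $(A_j,X_j)$ from $\mu$ are independent of all these signs.

Condition on $(A_j,X_j,Z^{(j)})$, $j\le n$. This fixes $g_n$. The signs $\omega_k$ remain independent, and by Bayes' formula $\omega_k$ takes each value with conditional probability at least $p_k^n/2$. By the second Borel–Cantelli lemma, almost surely
$$\omega_k\operatorname{Re}\big(g_n(t_k)-r_k\big)\le0\quad\text{for infinitely many }k.$$
For these $k$, (7) gives $|g_n(t_k)-f^\omega(t_k)|\ge s_k-o(1)$. Thus $\|g_n-f^\omega\|\ge\rho$ a.s. Intersect these events over $n$ and apply Fubini's theorem. ■

Call a class $\mathcal P$ *closed under small noise* if for each $\mu\in\mathcal P$ there is $\varepsilon>0$ such that all $\varepsilon$-perturbations of $\mu$ belong to $\mathcal P$. Examples are the class of Lebedeva and Ushakov, the classes $\{\rho\le r\}$, and the distribution functions on the line with a prescribed bound on the modulus of continuity.

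**Corollary 2.** *Let $\mathcal P$ be a nonempty class closed under small noise. The least $r$ for which some estimator satisfies*
$$P_\mu(\|g_n-f\|>r+\delta)\to0\quad\text{for all }\mu\in\mathcal P,\ \delta>0$$
*is $\sup_{\mu\in\mathcal P}\rho(\mu)$. It is attained by (3) with the Gaussian kernel. In particular, a consistent estimator on $\mathcal P$ exists if and only if $\rho$ vanishes on $\mathcal P$, and then (3) is strongly consistent.*

**Proof.** Theorem 1 shows that the stated value is attained. If $r<\rho(\mu)$ for some $\mu\in\mathcal P$, then Theorem 2 gives, for any estimator, a member of $\mathcal P$ at which the displayed condition fails. ■

For example, let $Y=\sum_{k\ge2}\xi_k/k!$, where the $\xi_k$ are independent fair digits 0 and 1. Its law is continuous, and $m!\,Y$ lies within $1/m$ of an integer. Hence $f(2\pi m!)\to1$ and $\rho=1$. On the class of all distributions the optimal value of $r$ is therefore 1, which is also the error of $g_n\equiv0$.

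## 4. Location families

Now let $d=1$ and $X_j=\theta+Y_j$. The $Y_j$ are independent with a known distribution $\mu$ and characteristic function $f$, and only $\theta\in\mathbb R$ is unknown. The function to be estimated is $f_\theta(t)=e^{it\theta}f(t)$.

Such a family is in general not closed under small noise, and the condition $\rho(\mu)=0$ is no longer necessary. For instance, if $\mu$ has exactly one atom, then a repeated observation reveals $\theta$.

To state the criterion, put
$$N(u)=\|f_u-f\|=\sup_t|f(t)|\,|e^{itu}-1|,\qquad\mathcal D_n=\sigma(Y_j-Y_1:\ j\le n).$$
For a $\sigma$-field $\mathcal G$, let $H(\mathcal G)=Y_1-Y_1'$, where $Y_1'$ is a conditionally independent copy of $Y_1$ given $\mathcal G$. Define
$$\tau(\mu)=\inf_n\ \operatorname{ess\,inf}N\big(H(\mathcal D_n)\big).$$
Following the idea of Pitman (1939), consider
$$\tilde f_n(t)=f(t)e^{itX_1}E\big(e^{-itY_1}\mid\mathcal D_n\big),$$
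computed from a regular conditional distribution. This is a statistic, because $Y_j-Y_1=X_j-X_1$. Its realizations are characteristic functions.

**Lemma 2.** *Suppose that $\mathcal G\supset\mathcal D_n$ and $N(H(\mathcal G))\ge2c$ a.s. Then, for every $g_n$, we have $P_\theta(\|g_n-f_\theta\|\ge c)=1$ for Lebesgue almost every $\theta$.*

**Proof.** Write $\|\cdot\|'$ for the supremum over rational $t$. For fixed $x$, the function
$$w_x(t)=g_n(t;\,x,\,x+Y_2-Y_1,\ldots,x+Y_n-Y_1)$$
is $\mathcal G$-measurable. Put $\zeta_x=P(\|w_x-f_{x-Y_1}\|'<c\mid\mathcal G)$. If the inequality inside holds for both $Y_1$ and $Y_1'$, then $N(Y_1-Y_1')<2c$. Hence $E\zeta_x^2=0$. Fubini's theorem and the substitution $x=\theta+Y_1$ give
$$\int P_\theta(\|g_n-f_\theta\|'<c)\,d\theta=\int E\zeta_x\,dx=0.\qquad■$$

**Theorem 3.** *Let $\mu$ be any distribution on the line.*

*(i) For every estimator and almost every $\theta$, almost surely $\|g_n-f_\theta\|\ge\tau(\mu)/2$ for all $n$.*

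*(ii) For every $\theta$, almost surely $\limsup_n\|\tilde f_n-f_\theta\|\le2\tau(\mu)$.*

*Thus the location family admits a consistent estimator if and only if $\tau(\mu)=0$, and then $\tilde f_n$ is strongly consistent.*

**Proof.** Part (i) is Lemma 2 with $\mathcal G=\mathcal D_n$.

For (ii), fix $a>\tau(\mu)$ and choose $m$ with $P(N(H(\mathcal D_m))<a)>0$. Divide the sequence $Y_j$ into consecutive blocks of length $m$, and let $j_l$ be the first index of block $l$. Using an independent auxiliary variable $U_l$, draw $Y'_{j_l}$ from the conditional law of $Y_{j_l}$ given the differences within that block. Put
$$W_l=Y'_{j_l}-(Y_{j_l}-Y_1).$$
The variables $Y_1-W_l=Y_{j_l}-Y'_{j_l}$ are independent copies of $H(\mathcal D_m)$. So almost surely at least one of the events $B_l=\{N(Y_1-W_l)<a\}$ occurs.

Let $\mathcal F_n$ be generated by $\mathcal D_n$ and all the $U_l$. The conditional laws of $Y_1$ given $\mathcal F_n$ and given $\mathcal D_n$ coincide, and $W_l$ is $\mathcal F_n$-measurable for $n\ge lm$. For such $n$, comparison with $f_{-W_l}$ gives, on $B_l$,
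$$\begin{aligned}\|\tilde f_n-f_\theta\|&=\big\|E(f_{-Y_1}\mid\mathcal F_n)-f_{-Y_1}\big\|\\&\le E\big(N(Y_1-W_l)\mid\mathcal F_n\big)+N(Y_1-W_l)\le2a+2P(B_l^c\mid\mathcal F_n).\end{aligned}$$

The empirical distribution of the differences $Y_j-Y_1$ converges a.s. to the shift of $\mu$ by $-Y_1$, and distinct shifts of $\mu$ are different. Hence $Y_1$, and with it $B_l$, is measurable with respect to the completion of $\sigma(\bigcup_n\mathcal F_n)$. By Lévy's zero–one law, $P(B_l^c\mid\mathcal F_n)\to0$ a.s. on $B_l$. Letting $a\downarrow\tau(\mu)$ proves (ii). ■

We now evaluate the criterion for the law $\mu$ of an almost surely convergent series $\sum_{k\ge1}\xi_k$. We assume that

(A) the $\xi_k$ are independent, discrete and nonconstant, and all their atoms have mass at least some fixed $p>0$.

Such a law has no atoms, since the product of the largest masses of the $\xi_k$ is zero (Lévy, 1931). So $\rho(\mu)=\limsup_{|t|\to\infty}|f(t)|$. The basic example is the Bernoulli convolution with parameter $\lambda\in(0,1)$, for which $\xi_k=\pm\lambda^k$ with fair signs.

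**Theorem 4.** *Under (A), the location family of $\mu$ admits a consistent estimator if and only if $f(t)\to0$ as $|t|\to\infty$. If this fails, there is $c=c(\mu)>0$ such that, for every estimator and almost every $\theta$,*
$$P_\theta\big(\|g_n-f_\theta\|\ge c\ \text{for all }n\big)=1.$$
*For Bernoulli convolutions with $1/3\le\lambda<1$, one can take $c=\rho(\mu)$, and this is best possible.*

**Proof.** Sufficiency, and the fact that $c$ cannot exceed $\rho(\mu)$, follow from Theorem 1. Suppose that $\rho=\rho(\mu)>0$.

*Step 1: frequencies that depend on remote terms.* Let $V_k$ be the finite set of differences of two values of $\xi_k$, including 0. Put
$$\beta_k(t)=\max_{v\in V_k}\operatorname{dist}(tv,2\pi\mathbb Z),\qquad q(t)=\Big(\sum_k\beta_k(t)^2\Big)^{1/2}.$$
Since $2x^2/\pi^2\le1-\cos x\le x^2/2$ for $|x|\le\pi$, the characteristic function $\psi_k$ of $\xi_k$ satisfies $2p^2\beta_k^2/\pi^2\le1-|\psi_k|^2\le\beta_k^2/2$. Therefore
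$$1-q(t)^2/2\le|f(t)|^2\le\exp\big(-2p^2q(t)^2/\pi^2\big). \tag{8}$$
The function $q$ is even and subadditive, and by (8) it tends to zero at the origin. Hence it is finite and continuous. It is unbounded, because $\liminf_{T\to\infty}T^{-1}\int_0^T\beta_k(t)^2\,dt\ge\pi^2/3$ for every $k$.

The set $L=\{t:|f(t)|\ge\rho/2\}$ is unbounded above, and by (8) it contains $B=\{t:q(t)\le1\}$. We claim that there is $b\in(0,1/4]$ such that
$$\text{for every }m\text{ some }t\in L\text{ satisfies }\sum_{k>m}\beta_k(t)^2>b^2. \tag{9}$$
The argument is modelled on Weil's (1940) lemma on one-parameter subgroups of locally compact groups.

If the claim is false, these tails tend to zero uniformly on $L$. The first $m$ terms of $q(s-t)^2$ are small whenever $e^{isv}$ is close to $e^{itv}$ for the finitely many $v\in V_1\cup\cdots\cup V_m$. Thus $L$ is totally bounded in the pseudometric $q(s-t)$. Choose a Cauchy sequence in $L$ that tends to $+\infty$. Taking differences of its terms gives numbers $s_j\to+\infty$ with $q(s_j)\to0$.

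Cover $B$ by finitely many $q$-balls of radius $1/2$, and add a sufficiently large $s_j$ to their centres. We obtain $u_1,\ldots,u_l\ge1$ such that every $t\in B$ has $t-u_i\in B$ for some $i$. Starting from 0, this produces a sequence in $B$ that tends to $-\infty$ in steps of length at most $u=\max u_i$. Then $q\le1+\max_{[0,u]}q$ on the negative half-line, and by symmetry everywhere. This contradiction proves (9).

*Step 2: the undetermined part of the shift.* Fix $n$ and write $Y_j=\sum_k\xi_{kj}$. Let $\mathcal G$ be the completed $\sigma$-field generated by all differences $\xi_{kj}-\xi_{k1}$, $j\le n$. It contains $\mathcal D_n$, and we may write
$$H=H(\mathcal G)=\sum_k\Delta_k,\qquad\Delta_k=\xi_{k1}-\xi'_{k1},$$
where the $\Delta_k$ are independent and symmetric, with values in $V_k$.

Let $E_k$ be the event $\xi_{k1}=\cdots=\xi_{kn}$. Given $E_k$, each value of $\xi_{k1}$ has probability at least $p^n/P(E_k)$. Consequently
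$$P(\Delta_k=v)\ge r:=p^{2n}\qquad(v\in V_k).$$

It is enough to find $c>0$ independent of $n$, and $\gamma>0$ possibly depending on $n$, such that
$$P\big(N(H)\ge2c\mid\Delta_1,\ldots,\Delta_m\big)\ge\gamma\quad\text{a.s. for all }m. \tag{10}$$
Indeed, Lévy's zero–one law then gives $N(H)\ge2c$ a.s., and Lemma 2 applies.

*Step 3: proof of (10).* Put $\gamma=\frac9{16}e^{-36/r}$, so that $\gamma\le r$. Given $m$, choose $t$ from (9). Write $\beta_k=\beta_k(t)$, and let $\alpha_k\in(-\pi,\pi]$ be $t\Delta_k$ reduced modulo $2\pi$. We shall find a finite set $K$ of indices above $m$ and two arcs of $\mathbb R/2\pi\mathbb Z$, at distance at least $b/6$, each of which contains $S=\sum_{k\in K}\alpha_k$ with probability at least $\gamma$.

If $\beta_k\ge b/6$ for some $k>m$, take $K=\{k\}$ and the one-point arcs $\{0\}$ and $\{\beta_k\}$.

Otherwise, choose $K$ so that $s^2=\sum_{k\in K}\beta_k^2$ lies between $b^2$ and $37b^2/36$. Then $8s<\pi$. For $k\in K$, the variable $\alpha_k$ is symmetric, $|\alpha_k|\le\beta_k$, and $P(\alpha_k=\beta_k)\ge r$. Chebyshev's inequality gives $P(|S|\le2s)\ge3/4$.

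Let $Q$ be the law of $(\alpha_k)_{k\in K}$ obtained by independently replacing each $\alpha_k$ by $\beta_k$ with probability $\varepsilon_k=6\beta_k/s\le1$. Under $Q$, the sum $S$ has mean $6s$ and variance at most $s^2$, so $Q(4s\le S\le8s)\ge3/4$. Moreover,
$$E\Big(\frac{dQ}{dP}\Big)^2\le\prod_{k\in K}\Big(1+\frac{\varepsilon_k^2}{r}\Big)\le e^{36/r}.$$
The Cauchy–Schwarz inequality gives $P(4s\le S\le8s)\ge\gamma$. Thus $[-2s,2s]$ and $[4s,8s]$ are the required arcs.

Now condition on all $\Delta_k$ with $k\notin K$. Modulo $2\pi$, the variable $tH$ is then a fixed translate of $S$. At least one of the two translated arcs is at distance at least $b/12$ from zero. Hence, with conditional probability at least $\gamma$,
$$N(H)\ge|f(t)|\,|e^{itH}-1|\ge\rho\sin(b/24).$$
This proves (10) with $2c=\rho\sin(b/24)$.

*Step 4: the constant for Bernoulli convolutions.* Here $\Delta_k=\lambda^k\eta_k$, where the $\eta_k$ are independent and identically distributed, and take each of the values $-2,0,2$ with positive probability. For $\lambda\ge1/3$, the interval $J=[-2\lambda/(1-\lambda),\,2\lambda/(1-\lambda)]$ contains $[-1,1]$ and is the union of the three intervals $\lambda(\eta+J)$, $\eta\in\{-2,0,2\}$. It is therefore the support of $H$. Fix $\delta\in(0,\rho)$. By compactness,
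$$\gamma':=\inf_{|x|\le1}P\big(|H-x|<\delta/(3\pi)\big)>0.$$

Given $m$, choose $t\ge\pi\lambda^{-m}$ with $|f(t)|\ge\rho-\delta$. Then choose $l\ge m$ with $\pi\le t\lambda^l\le3\pi$. Conditionally on $\Delta_1,\ldots,\Delta_l$, we have $tH=\phi+t\lambda^lH'$, where $\phi$ is fixed and $H'$ has the law of $H$. Some $x\in[-1,1]$ satisfies $\phi+t\lambda^lx\equiv\pi\pmod{2\pi}$. Hence $|e^{itH}-1|\ge2-\delta$ with conditional probability at least $\gamma'$.

Thus (10) holds with $2c=(\rho-\delta)(2-\delta)$ and with $\gamma'$ in place of $\gamma$. Letting $\delta\to0$ gives $N(H)\ge2\rho$ a.s., and Lemma 2 completes the proof. ■

A Pisot number is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1; the integers $2,3,\ldots$ are included. By the theorems of Erdős (1939) and Salem (1943), for $0<\lambda<1$ the product $\prod_k\cos(\lambda^kt)$ fails to vanish at infinity exactly when $1/\lambda$ is a Pisot number other than 2. Theorem 4 therefore gives the following.

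**Corollary 3.** *The location family of the Bernoulli convolution with parameter $\lambda\in(0,1)$ admits a consistent estimator of the characteristic function if and only if $\lambda=1/2$ or $1/\lambda$ is not a Pisot number.*

For $\lambda=2/5$ the distribution is purely singular, yet (3) is strongly consistent. For $\lambda=1/3$ we obtain the shifts of the Cantor distribution, with $\rho>0$. There every estimator has error at least $\rho$, almost surely, at every sample size and for almost every shift. The estimator (3) with the Gaussian kernel attains this value in the limit without any knowledge of the distribution.

## References

Barron, A.R., Györfi, L. and van der Meulen, E.C., 1992. Distribution estimation consistent in total variation and in two types of information divergence. IEEE Trans. Inform. Theory, 38, 1437–1454.

Cohen, D., Kontorovich, A. and Weiss, R., 2025. The empirical mean is minimax optimal for local Glivenko–Cantelli. arXiv:2410.02835.

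Csörgő, S. and Totik, V., 1983. On how long interval is the empirical characteristic function uniformly consistent? Acta Sci. Math., 45, 141–149.

Devale, T., Devulapalli, P. and Hanneke, S., 2025. Uniform convergence beyond Glivenko–Cantelli. arXiv:2510.21506.

Devroye, L. and Györfi, L., 1990. No empirical probability measure can converge in the total variation sense for all distributions. Ann. Statist., 18, 1496–1499.

Erdős, P., 1939. On a family of symmetric Bernoulli convolutions. Amer. J. Math., 61, 974–976.

Feuerverger, A. and Mureika, R.A., 1977. The empirical characteristic function and its applications. Ann. Statist., 5, 88–97.

Graham, C.C. and Hare, K.E., 2013. Interpolation and Sidon Sets for Compact Groups. Springer, New York.

Lebedeva, T. and Ushakov, N., 2007. Uniformly consistent estimators of the characteristic function. Preprint Statistics No. 7/2007, Norwegian University of Science and Technology, Trondheim.

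Lévy, P., 1931. Sur les séries dont les termes sont des variables éventuelles indépendantes. Studia Math., 3, 119–155.

Pitman, E.J.G., 1939. The estimation of the location and scale parameters of a continuous population of any given form. Biometrika, 30, 391–421.

Salem, R., 1943. Sets of uniqueness and sets of multiplicity. Trans. Amer. Math. Soc., 54, 218–228.

Weil, A., 1940. L'intégration dans les groupes topologiques et ses applications. Hermann, Paris.
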